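# A Short Proof of Unique Existence for Linear Quadratic Extended Mean Field Games with Small Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Li and Yam gave two smallness conditions under which the forward-backward system of a linear quadratic extended mean field game has exactly one solution on a time horizon of any length. They treated one condition by a contraction in a weighted Hilbert space and the other by the homotopy method. We derive both results from one elementary argument. Under either condition, the scalar product of the mean state and the mean adjoint is non-increasing in time. The linear map from the terminal mean state to the initial one is therefore injective, and hence invertible. No fixed point theorem or continuation is needed. The argument also works under weaker inequalities, whose constant we show to be optimal, and it solves the associated non-symmetric Riccati equation. When the individual cost is uniformly convex, it yields the unique mean field equilibrium. We also give a short proof for their horizon-dependent condition, after a correction to its statement that an example shows to be necessary.

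**Keywords.** Extended mean field game; Forward-backward system; Linear quadratic; Non-symmetric Riccati equation; Shooting method.

## 1 Introduction

Mean field games (MFG for short), introduced in [7] and [9], describe equilibria among a large number of small interacting agents. In an *extended* MFG (EMFG for short), the agents interact through their controls as well as their states; see [6]. In the linear quadratic case, an equilibrium is determined by a system of linear forward-backward ordinary differential equations (FBODEs) for the mean state $\xi$ and the mean adjoint $\eta$. This system may have no solution, so one looks for conditions on the coefficients that guarantee exactly one.

For games without a mean field of controls, [2] obtained a horizon-dependent condition by a contraction argument. [1] allowed mean field terms of states and controls in both the dynamics and the cost, together with cross terms. Its main result is unique existence on an arbitrary horizon under either of two conditions, recalled as (I) and (II) in Theorem 3.1 below. For (I), the proof solves an auxiliary system by the theorem of [10] and then applies the Banach fixed point theorem. For (II), it proves uniqueness by an energy estimate, and then proves existence separately by the homotopy method of [10], with a contraction at every step.

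We replace both proofs by the following argument. Solve the equations backward from $\xi_T=u\neq0$. The product $\xi_t^\top\eta_t$ is positive at $t=T$. Its derivative is minus a quadratic form, and each of (I) and (II) makes that form non-negative. So $\xi_0\ne0$, and the linear map $u\mapsto\xi_0$ is a bijection of $\mathbb R^n$.

The ingredients are classical.

- Differentiating $\xi^\top\eta$ is the basic step of [10], [2] and [1].
- Reducing linear FBODEs to a matrix equation is the usual shooting method. See [8] for the MFG boundary value problem. In [1] the reduction is used for the Riccati equation, after existence has been proved.
- The use of a monotone quadratic form to keep the shooting matrix invertible comes from Riccati theory; see [11, Chapter 2] and [5]. In particular, our Lemma 3.1, which we prove in full, is in substance a special case of [5, Theorem 2.3]. [3] applied that theorem to an MFG between traders and a broker.
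- For an MFG with Volterra dynamics and no mean field of controls, [4] combined an energy identity with the Fredholm alternative.

Our contribution is to observe that both conditions of [1] imply the same pointwise sign condition, after which neither existence construction is needed. We also obtain weaker conditions with an optimal constant. We do not revisit the preliminary small-time result of [1], its singular value criterion, its $\varepsilon$-Nash estimates or its control problems.

The paper is organized as follows. Section 2 states the game and its FBODEs. Sections 3.1 and 3.2 contain the whole proof of the main theorem. Section 3.3 treats the horizon-dependent condition, and Section 3.4 the Riccati equation and the optimality of the constant. Appendix A proves the correspondence between equilibria and solutions of the FBODEs. Appendix B explains the correction to the horizon-dependent condition.

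## 2 Problem Formulation

### 2.1 Extended Mean Field Game

Let $W$ be an $n$-dimensional Brownian motion and $x_0$ an independent square-integrable random vector in $\mathbb R^n$. Let $\mathcal G$ be the completed filtration that they generate. Controls belong to the space $L^2_{\mathcal G}(0,T;\mathbb R^m)$ of square-integrable progressively measurable processes.

The coefficients $A,\bar A,B,\bar B,Q,\bar Q,P,\bar P,N,S,\bar S,R,\bar R$ are bounded measurable deterministic matrix functions on $[0,T]$, and $\sigma$ is deterministic and square-integrable. The matrices $Q,\bar Q,P,\bar P$ are symmetric and non-negative definite. As in [1], the terminal weights are the values of these functions at $T$, and suprema and infima in $t$ run over the closed interval $[0,T]$. We often omit the time index.

For a continuous $z:[0,T]\to\mathbb R^n$ and $w\in L^2(0,T;\mathbb R^m)$, consider the state started at $x_0$,

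$$
dx_t=(Ax_t+Bv_t+\bar Az_t+\bar Bw_t)\,dt+\sigma\,dW_t, \tag{2.1}
$$

and the cost

$$
\begin{aligned}
J^{z,w}(v)=\frac12\mathbb E\Big[\int_0^T\Big\{&x^\top Qx+v^\top Pv+(x-Sz)^\top\bar Q(x-Sz)\\
&+2(x-\bar Sz)^\top N(v-\bar Rw)+(v-Rw)^\top\bar P(v-Rw)\Big\}dt\\
&+x_T^\top Q_Tx_T+(x_T-S_Tz_T)^\top\bar Q_T(x_T-S_Tz_T)\Big].
\end{aligned}\tag{2.2}
$$

**Problem 2.1.** Find a *mean field equilibrium*: a control $\hat v$, with state $\hat x$, that minimizes $J^{z,w}$ for $z=\mathbb E[\hat x]$ and $w=\mathbb E[\hat v]$.

### 2.2 The Forward-Backward System

Following [1], write

$$
\bar{\mathcal P}=\bar P(I-R),\quad \bar{\mathcal Q}=\bar Q(I-S),\quad \bar{\mathcal R}=N(I-\bar R),\quad \bar{\mathcal S}=N^\top(I-\bar S).
$$

We assume throughout, as [1] does tacitly, that $\Pi:=(P+\bar{\mathcal P})^{-1}$ exists and is bounded. Set

$$
M=Q+\bar{\mathcal Q},\quad D=(B+\bar B)\Pi B^\top,\quad F=\bar A-(B+\bar B)\Pi\bar{\mathcal S},\quad L=\bar{\mathcal R}\Pi B^\top,\quad H=\bar{\mathcal R}\Pi\bar{\mathcal S}.
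$$

System (2.2.14) of [1] then reads

$$
\begin{cases}
\ \ \dot\xi=(A+F)\xi-D\eta, & \xi_0=\mathbb E[x_0],\\
-\dot\eta=(M-H)\xi+(A^\top-L)\eta, & \eta_T=M_T\xi_T.
\end{cases}\tag{2.3}
$$

Solutions are absolutely continuous and satisfy the differential equations almost everywhere.

**Theorem 2.1.** *Suppose that for some $\delta>0$ and all $t\in[0,T]$,*

$$
P+\bar P\ge\delta I,\qquad Q+\bar Q-N(P+\bar P)^{-1}N^\top\ge\delta I. \tag{2.4}
$$

*Then the equilibria of Problem 2.1 are in one-to-one correspondence with the solutions of (2.3).*

This reduction is that of [1, Section 2], where (2.4) is among the hypotheses. Appendix A gives a direct proof. Our results on (2.3) itself do not use (2.4).

## 3 Unique Existence of the Solution for (2.3)

### 3.1 A Sign Condition

For $u\in\mathbb R^n$, solve the two differential equations in (2.3) backward from $(\xi_T,\eta_T)=(u,M_Tu)$. This linear Cauchy problem has a unique solution on $[0,T]$, which is linear in $u$. Write it as

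$$
\xi_t=X_tu,\qquad\eta_t=Y_tu, \tag{3.1}
$$

with $n\times n$ matrices $X_t$ and $Y_t$. The solutions of (2.3) are exactly the pairs (3.1) with $X_0u=\mathbb E[x_0]$. Hence (2.3) has a unique solution as soon as $X_0$ is invertible.

For $x,y\in\mathbb R^n$, define

$$
q_t(x,y)=x^\top(M_t-H_t)x+y^\top D_ty-y^\top F_tx-x^\top L_ty .
$$

**Lemma 3.1.** *Suppose that $u^\top M_Tu>0$ for all $u\neq0$ and that $q_t\ge0$ for all $t\in[0,T]$. Then every $X_t$ is invertible, and (2.3) has a unique solution.*

*Proof.* Take $u\ne0$ in (3.1). In the product rule the two terms containing $A$ cancel, leaving

$$
\frac{d}{dt}\,\xi_t^\top\eta_t=-q_t(\xi_t,\eta_t). \tag{3.2}
$$

Thus $\xi_t^\top\eta_t\ge\xi_T^\top\eta_T=u^\top M_Tu>0$, and so $X_tu=\xi_t\neq0$. An injective square matrix is invertible. ∎

### 3.2 Global Unique Existence under the Two Smallness Conditions

We recall the constants of [1]. Here $\|\cdot\|$ is the operator norm. It is bounded by the Frobenius norm, so our results also hold if the constants are computed with the latter.

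The first set is defined when $Q$, $P$ and $G:=BP^{-1}B^\top$ are invertible for all $t$:

$$
\begin{aligned}
a&=\sup_t\|Q^{-1/2}F^\top G^{-1/2}\|, & b&=\sup_t\|G^{-1/2}(G-D)G^{-1/2}\|,\\
\ell&=\sup_t\|Q^{-1/2}LG^{-1/2}\|, & h&=\sup_t\|Q^{-1/2}\bar{\mathcal Q}Q^{-1/2}\|+\sup_t\|Q^{-1/2}HQ^{-1/2}\|.
\end{aligned}
$$

In [1], the matrix $G-D$ appears in the expanded form $(BP^{-1}\bar{\mathcal P}-\bar B)\Pi B^\top$.

For the second set, let $Z^s=(Z+Z^\top)/2$ denote the symmetric part of a matrix $Z$, and put

$$
\begin{gathered}
K_1=\inf_t\lambda_{\min}(M^s),\qquad K_2=\inf_t\lambda_{\min}(D^s),\\
K_3=\sup_t\|F\|^2,\qquad K_4=\sup_t\|L\|^2,\qquad K_5=\sup_t\lambda_{\max}(H^s).
\end{gathered}
$$

The following is the main result of [1]. Case (I) is its Theorem 3.2(1), and case (II) is its Theorems 3.3 and 3.4.

**Theorem 3.1.** *Let $T>0$ be arbitrary, and assume one of the following:*

**(I)** *$Q$, $P$ and $G$ are invertible, and $a^2+b^2+\ell^2+h^2<1$;*

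**(II)** *$K_1>0$, $K_2>0$ and $K_3+K_4+2K_2K_5<2K_1K_2$.*

*Then every $X_t$ is invertible, and (2.3) has a unique solution.*

*Proof.* We check the two hypotheses of Lemma 3.1.

(I) Write $|x|_Q=|Q_t^{1/2}x|$ and $|y|_G=|G_t^{1/2}y|$. Split $M-H=Q+(\bar{\mathcal Q}-H)$ and $D=G-(G-D)$. The definitions of the constants give

$$
\begin{aligned}
q_t(x,y)&\ge|x|_Q^2+|y|_G^2-\big(h|x|_Q^2+(a+\ell)|x|_Q|y|_G+b|y|_G^2\big),\\
u^\top M_Tu&\ge(1-h)|u|_{Q_T}^2 .
\end{aligned}\tag{3.3}
$$

By the Cauchy–Schwarz inequality in $\mathbb R^4$, the bracket in the first line is at most

$$
(h^2+a^2+\ell^2+b^2)^{1/2}\,\big(|x|_Q^2+|y|_G^2\big).
$$

So $q_t\ge0$. Since $h<1$, the terminal hypothesis holds too.

(II) We have $u^\top M_Tu\ge K_1|u|^2$ and

$$
q_t(x,y)\ge(K_1-K_5)|x|^2-\big(\sqrt{K_3}+\sqrt{K_4}\big)|x||y|+K_2|y|^2. \tag{3.4}
$$

The right side is non-negative, because $K_2>0$ and

$$
\big(\sqrt{K_3}+\sqrt{K_4}\big)^2\le2(K_3+K_4)<4K_2(K_1-K_5).
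$$

This completes the proof. ∎

**Remark 3.1.** Apart from terminal positivity, the proof needs only that the two-variable quadratic forms in (3.3) and (3.4) are non-negative. Theorem 3.1 therefore holds under either of the weaker conditions

**(I′)** $Q$, $P$ and $G$ are invertible, $h<1$, and $(a+\ell)^2\le4(1-h)(1-b)$;

**(II′)** $K_1>0$, $K_2>0$, and $(\sqrt{K_3}+\sqrt{K_4})^2\le4K_2(K_1-K_5)$.

Section 3.4 shows that the factor $4$ cannot be increased in either.

**Remark 3.2.** The mixed terms of $q_t$ add up to $-y^\top(F+L^\top)x$. In a classical control problem, where $\bar A,\bar B,\bar Q,\bar P,\bar S,\bar R$ vanish, one has $F+L^\top=0$ and

$$
q_t(x,y)=x^\top(Q-NP^{-1}N^\top)x+y^\top Gy .
$$

So Lemma 3.1 covers every such problem satisfying (2.4), with no further restriction on $N$.

### 3.3 A Condition Depending on the Horizon

Assume that $Q$, $P$ and $G$ are invertible. Let $\phi(s,t)$ solve $\partial_t\phi(s,t)=-A_t^\top\phi(s,t)$ with $\phi(s,s)=I$. Put $\mu=\sqrt{a^2+b^2}$, $\nu=\sqrt{h^2+\ell^2}$ and

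$$
\Phi_T=\sup_{0\le t\le T}\Big(\|G_t^{1/2}\phi(T,t)Q_T^{1/2}\|^2+\int_t^T\|G_t^{1/2}\phi(s,t)Q_s^{1/2}\|^2ds\Big)^{1/2}.
$$

**Theorem 3.2.** *Suppose that $Q$, $P$ and $G$ are invertible, that $\mu$, $\nu$ and $\Phi_T$ are finite, and that*

$$
\sqrt T\,\Phi_T\,\mu(1+\nu)+\nu<1. \tag{3.5}
$$

*Then every $X_t$ is invertible, and (2.3) has a unique solution.*

**Remark 3.3.** This is Theorem 3.2(2) of [1], with the constants evaluated at the actual horizon $T$. The printed version evaluates them at some $T_0>T$. It follows from Theorem 3.2 whenever $\Phi_T\le\Phi_{T_0}$, an inequality that the proof in [1] uses. Without that inequality the printed version can fail; see Appendix B. The two estimates below are those of [2] and [1]. We apply them to a single solution instead of a fixed point map.

*Proof.* Suppose that $\xi_\tau=X_\tau u=0$ in (3.1) for some $\tau\in[0,T]$. We show that $u=0$. Set

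$$
\alpha^2=|u|_{Q_T}^2+\int_\tau^T|\xi|_Q^2\,dt,\qquad \beta^2=\int_\tau^T|\eta|_G^2\,dt,\qquad\rho^2=\alpha^2+\beta^2 .
$$

These are finite, since $\Phi_T<\infty$ forces $G$ to be bounded. Integrating (3.2) gives $u^\top M_Tu+\int_\tau^Tq_t(\xi_t,\eta_t)\,dt=0$. The bounds (3.3) require no smallness, so by Cauchy–Schwarz,

$$
\rho^2\le\beta(a\alpha+b\beta)+\alpha(h\alpha+\ell\beta)\le\mu\beta\rho+\nu\rho^2. \tag{3.6}
$$

Variation of constants in the second equation of (2.3) gives

$$
\eta_t=\phi(T,t)M_Tu+\int_t^T\phi(s,t)\big((M_s-H_s)\xi_s-L_s\eta_s\big)\,ds .
$$

Here

$$
|Q_T^{-1/2}M_Tu|\le(1+h)|u|_{Q_T},\qquad \big|Q^{-1/2}\big((M-H)\xi-L\eta\big)\big|\le(1+h)|\xi|_Q+\ell|\eta|_G .
$$

By Cauchy–Schwarz again, for $t\in[\tau,T]$,

$$
|\eta_t|_G\le\Phi_T\big((1+h)\alpha+\ell\beta\big)\le\Phi_T(1+\nu)\rho .
$$

Hence $\beta\le\sqrt T\,\Phi_T(1+\nu)\rho$. Substituting this in (3.6) and using (3.5), we get $\rho=0$, and so $u=0$. ∎

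### 3.4 Riccati Equation and Mean Field Equilibrium

**Theorem 3.3.** *Assume the hypotheses of Lemma 3.1 (for instance (I), (II), (I′) or (II′)), or those of Theorem 3.2. Then $\Gamma=YX^{-1}$ is the unique solution on $[0,T]$ of*

$$
\dot\Gamma+\Gamma(A+F)+(A^\top-L)\Gamma-\Gamma D\Gamma+M-H=0,\qquad\Gamma_T=M_T. \tag{3.7}
$$

*If (2.4) also holds, Problem 2.1 has exactly one equilibrium.*

*Proof.* Every $X_t$ is invertible, so $\Gamma$ is well defined and absolutely continuous. The pair $(X,Y)$ satisfies the differential equations in (2.3), with $X_T=I$ and $Y_T=M_T$. Inserting these equations into $\dot\Gamma=(\dot Y-\Gamma\dot X)X^{-1}$ gives (3.7). Uniqueness holds because (3.7) is locally Lipschitz in $\Gamma$, uniformly in $t$. The last assertion follows from Theorem 2.1. ∎

**A counterexample beyond the constant 4.** Fix $c>2$. Take $n=m=2$, $B=P=Q=I$ and $A=\bar B=\bar Q=\bar P=N=0$, so that (2.4) holds. Identify $\mathbb R^2$ with $\mathbb C$, and let $\bar A_t$ be multiplication by a complex number $f_t$. The equations become

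$$
\dot\xi=f\xi-\eta,\qquad\dot\eta=-\xi,\qquad\eta_T=\xi_T. \tag{3.8}
$$

We choose $f$ and $T$ so that the solution of $\dot\zeta=\zeta^2+f\zeta-1$, $\zeta_0=0$, satisfies $\zeta_T=1$.

1. Start with $f=1$. Then $\dot\zeta\le-1$ while $\zeta\in[-1,0]$, so $\zeta$ reaches $-1$ in finite time.
2. At that time switch to $f=ic$. Then $\zeta=e^{i\theta}$ with $\dot\theta=c+2\sin\theta\ge c-2>0$. So $\theta$ increases from $\pi$ and reaches $2\pi$ at a finite time, which we take as $T$.

Now $\eta_t=\exp(-\int_0^t\zeta_s\,ds)$ and $\xi=\zeta\eta$ form a nonzero solution of (3.8) with $\xi_0=0$. Since (3.8) is complex linear, $X_0=0$. By Theorem 2.1, the game has no equilibrium if $\mathbb E[x_0]\ne0$, and infinitely many if $\mathbb E[x_0]=0$.

In this example $a=c$ and $b=\ell=h=0$. Also $K_1=K_2=1$, $K_3=c^2$ and $K_4=K_5=0$. Since $c>2$ was arbitrary, neither (I′) nor (II′) remains sufficient when $4$ is replaced by a larger number.

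## Appendix A: Proof of Theorem 2.1

We use the standard splitting into mean and fluctuation; compare [12] and [1, Section 5.1].

*Splitting the cost.* Fix $(z,w)$. Write $v=\bar v+\tilde v$ and $x=\bar x+\tilde x$, where $\bar v=\mathbb E[v]$ and $\bar x=\mathbb E[x]$. Then $\bar v$ ranges over $L^2(0,T;\mathbb R^m)$, and $\tilde v$ ranges separately over the closed subspace of controls with zero mean. The dynamics split as

$$
\begin{aligned}
\dot{\bar x}&=A\bar x+B\bar v+\bar Az+\bar Bw, & \bar x_0&=\mathbb E[x_0],\\
d\tilde x&=(A\tilde x+B\tilde v)\,dt+\sigma\,dW, & \tilde x_0&=x_0-\mathbb E[x_0].
\end{aligned}
$$

Terms of (2.2) that are linear in $(\tilde x,\tilde v)$ have zero expectation. Hence $J^{z,w}(v)=\bar J^{z,w}(\bar v)+\tilde J(\tilde v)$, where $\bar J^{z,w}$ is (2.2) evaluated along $(\bar x,\bar v)$, and

$$
\begin{gathered}
\tilde J(\tilde v)=\frac12\mathbb E\Big[\int_0^Tk_t(\tilde x_t,\tilde v_t)\,dt+\tilde x_T^\top(Q_T+\bar Q_T)\tilde x_T\Big],\\
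k_t(x,v)=x^\top(Q+\bar Q)x+2x^\top Nv+v^\top(P+\bar P)v .
\end{gathered}
$$

Completing the square and using (2.4), we find a constant $\delta'>0$ such that

$$
k_t(x,v)\ge\delta|v+(P+\bar P)^{-1}N^\top x|^2+\delta|x|^2\ge\delta'|v|^2 .
$$

So $\tilde J$ and $\bar J^{z,w}$ are continuous, strongly convex quadratic functionals on Hilbert spaces. In particular, $\tilde J$ has a unique minimizer $\tilde v^*$, which does not depend on $(z,w)$.

*The mean part.* A control $\bar v$ minimizes $\bar J^{z,w}$ exactly when the gradient vanishes at $\bar v$. To compute the gradient, define $\eta$ by

$$
\begin{aligned}
-\dot\eta&=A^\top\eta+(Q+\bar Q)\bar x-\bar QSz+N(\bar v-\bar Rw),\\
\eta_T&=(Q_T+\bar Q_T)\bar x_T-\bar Q_TS_Tz_T .
\end{aligned}
$$

A perturbation $e$ of $\bar v$ changes $\bar x$ by the solution $y$ of $\dot y=Ay+Be$, $y_0=0$. Integrating $\frac d{dt}(y^\top\eta)$ shows that the terms containing $y$ in the first variation add up to $\int_0^Te^\top B^\top\eta\,dt$. The gradient is therefore

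$$
(P+\bar P)\bar v-\bar PRw+N^\top(\bar x-\bar Sz)+B^\top\eta. \tag{A.1}
$$

*Consistency.* A control $v$ is thus an equilibrium if and only if $\tilde v=\tilde v^*$ and (A.1) vanishes with $(z,w)=(\bar x,\bar v)$. The second requirement reads

$$
\bar v=-\Pi(\bar{\mathcal S}\bar x+B^\top\eta). \tag{A.2}
$$

With these substitutions, the equations for $(\bar x,\eta)$ become (2.3).

Conversely, let $(\xi,\eta)$ solve (2.3), and define $\bar v$ by (A.2) with $\bar x=\xi$. For $(z,w)=(\xi,\bar v)$, the mean state is $\xi$, its adjoint is $\eta$, and (A.1) vanishes. So $\bar v+\tilde v^*$ is an equilibrium.

The two constructions are mutually inverse. Indeed, $\bar v$ determines $\xi$ through $\dot\xi=(A+\bar A)\xi+(B+\bar B)\bar v$ with $\xi_0=\mathbb E[x_0]$, and then determines $\eta$ through its backward equation. ∎

## Appendix B: Comparison with the Horizon-Dependent Condition of [1]

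Condition 2 of [1, Theorem 3.2] requires, for some $T_0>T$, that $\mu\ne0$, $\nu<1$ and

$$
T<\Big(\frac{1-\nu}{\Phi_{T_0}\,\mu\,(1+\nu)}\Big)^2, \tag{B.1}
$$

where $\mu$ and $\nu$ are computed on $[0,T_0]$. These two constants are non-decreasing in the horizon. Hence (B.1) implies (3.5) whenever $\Phi_T\le\Phi_{T_0}$. This is the case, for example, when $A$, $B$, $P$ and $Q$ are constant.

For time-dependent coefficients, the terminal term in $\Phi_T$ can destroy this monotonicity, and (B.1) alone is not sufficient. To see this, take

$$
n=m=1,\qquad B=P=1,\qquad\bar B=-2,\qquad A=\bar A=\bar Q=\bar P=N=0 .
$$

Let $\omega=\cot(1/3)$, $T=1/(3\omega)$ and $T_0=1$. Let $Q=\omega^2$ on $[0,T]$ and $Q=\varepsilon>0$ on $(T,1]$. Then $\mu=2$, $\nu=0$ and $\Phi_{T_0}^2\le\omega^2T+2\varepsilon$. For small $\varepsilon$,

$$
4T\Phi_{T_0}^2\le\frac49+8\varepsilon T<1,
$$

which is (B.1). On $[0,T]$, however, the system is

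$$
\dot\xi=\eta,\qquad\dot\eta=-\omega^2\xi,\qquad\eta_T=\omega^2\xi_T .
$$

When $\mathbb E[x_0]=0$, it is solved both by zero and by $(\sin\omega t,\ \omega\cos\omega t)$. This is why Theorem 3.2 is stated with $\Phi_T$. The global conditions (I) and (II) do not involve $\Phi_T$ and are unaffected.
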